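# A Superposition Construction of Completely Random Measures from Prescribed Exponential Family Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The beta and gamma processes are infinite sums of independent processes whose jumps have proper beta or gamma densities. These decompositions rest on series expansions special to each process, and the expansion dictates the parameters of the components. Finn and Kulis proposed working in the opposite order, by fixing exponential family components first and then summing them. This raises two questions. Which processes can be reached in this way, and which sets of prescribed parameters reach them all?

We answer both questions for the beta, gamma and log-normal families, and more generally for conjugate exponential families in any dimension. First, we give a single greedy rule that decomposes every lower semicontinuous Lévy density lying above a multiple of some member of the family. Second, we characterize the parameter sets for which such decompositions always exist, both as identities between measures and as identities at every point. For a sparse set, the pointwise criterion is that the prescribed kernels, scaled to have maximum one, have a locally divergent sum everywhere. This is the counterpart, for conjugate priors and for the heat kernel, of the Hayman–Lyons theorem on the Poisson kernel. For general sets we show that, in contrast with the Poisson kernel, the criterion cannot be tested one point at a time. As an application, beta densities with means drawn from the Jeffreys prior and concentrations $\Lambda i^2\log\log i$ suffice at every point exactly when $\Lambda\le 8/\pi^2$.

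## 1 Introduction

Since the work of Kingman [1], a standard way of handling a completely random measure has been to split its Lévy measure into countably many finite pieces. Each piece has finitely many atoms and can be simulated directly. The splitting is most useful when the jump density of every piece belongs to a conjugate exponential family, since the weights of observed atoms are then updated by parametric formulae.

Wang and Carin [2] found such decompositions for the beta and gamma processes and several of their relatives, and remarked on the lack of a universal construction. Campbell, Huggins, How and Broderick [3] treat superposition representations of general completely random measures, but there the component laws are derived from the target. Finn and Kulis [4, Section 5] suggest reversing the procedure: the modeler chooses proper exponential family components in advance, and obtains a process as their sum. They work out examples, and list the derivation of improper Lévy densities from proper ones as a direction for further study.

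Their proposal leads to the following problem. Suppose that a set of parameters has been fixed once and for all. We call this set a *dictionary*. The modeler is free to choose only the nonnegative mass given to each component. How rich must the dictionary be if this restriction is to cost nothing?

Known results in statistics do not settle this. Dalal and Hall [5] and Diaconis and Ylvisaker [6] showed that mixtures of conjugate priors approximate any prior, but their parameters are free and their conclusion is an approximation. The Bernoulli factory of Keane and O'Brien [7] gives exact series of beta kernels, with all integer parameters available. The closest model for an answer comes from potential theory, where Hayman and Lyons [8] determined which sets of Poisson kernels generate all positive continuous functions on the circle. We review that literature in Section 4.1.

In this paper we obtain (i) a construction that computes the masses of the components from the target density, and (ii) necessary and sufficient conditions on the dictionary. The construction is Theorem 1. The conditions are Theorem 2, for equality of densities at every point, and Theorem 3, for equality of Lévy measures. Section 5 applies them to lattice and random dictionaries, where they give sharp constants.

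## 2 Statistical Preliminaries

We first recall how sums of completely random measures correspond to sums of Lévy measures. We then describe the exponential families under consideration, and finally introduce a way of counting the members of a dictionary that discounts near duplicates.

### 2.1 Completely random measures

Let $\nu(ds,dz)$ be a measure on $(0,\infty)\times[0,\infty)$ which charges no set $\{z=z_0\}$ and satisfies $\int_{z\le t}\min(1,s)\,\nu(ds,dz)<\infty$ for all $t$. If $\Pi$ is a Poisson process with intensity $\nu$, then $\Phi=\sum_{(s,z)\in\Pi}s\,\delta_z$ is a completely random measure (CRM) with Lévy measure $\nu$.

The law of $\Phi$ determines $\nu$. Moreover, $\Phi$ has the law of a sum of independent CRMs with Lévy measures $\nu_i$ if and only if $\nu=\sum_i\nu_i$ [1]. All our components are built from Poisson processes in this way. We do not use the limiting construction or the posterior formula of [4].

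### 2.2 Exponential families

Let $\Theta\subset\mathbb R^d$ be open and convex, and let $\kappa\in C^2(\Theta)$ have positive definite Hessian. For $\eta=(n,\tau)\in(0,\infty)\times\Theta$ put

$$
D(x,\tau)=\kappa(x)-\kappa(\tau)-\langle\nabla\kappa(\tau),x-\tau\rangle,\qquad k_\eta(x)=e^{-nD(x,\tau)}.
$$

The *kernel* $k_\eta$ attains its maximum value $1$ at the *mode* $\tau$. We call $n$ the *concentration*, and write $n_\eta,\tau_\eta$ when necessary.

Fix a positive continuous carrier $h$ such that $Z_\eta=\int k_\eta h\,dx$ is finite for all $\eta$. The densities $p(x|\eta)=h(x)k_\eta(x)/Z_\eta$ form an exponential family with sufficient statistic $(x,-\kappa(x))$ and natural parameter $(n\nabla\kappa(\tau),n)$. When $h=1$ and $\kappa$ is a cumulant function, these are the conjugate priors of Diaconis and Ylvisaker [9].

For CRMs we take $d=1$ and regard $x$ as a coordinate for the jump size $s$. The following cases all have $h=1$.

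| Family | $x$ | $\kappa(x)$ | Law of $s$ |
|---|---|---|---|
| beta | $\log\frac{s}{1-s}$ | $\log(1+e^x)$ | $\mathrm{Beta}(n\kappa'(\tau),\,n-n\kappa'(\tau))$ |
| gamma | $\log s$ | $e^x$ | shape $ne^\tau$, rate $n$ |
| inverse gamma | $-\log s$ | $e^x$ | shape $ne^\tau$, scale $n$ |
| log-normal | $\log s$ | $x^2/2$ | $\log s\sim N(\tau,1/n)$ |

**Lemma 1.** *Let $K\subset\Theta$ be compact and convex, and let the eigenvalues of $\nabla^2\kappa$ on $K$ lie in $[2a,2b]$, where $a>0$.*

1. *For $x,y\in K$ we have $a|x-y|^2\le D(x,y)\le b|x-y|^2$.*
2. *Suppose that $K$ contains the closed ball of radius $\rho$ about $x$, and that $y\in\Theta$ satisfies $|y-x|\ge\rho$. Then*
$$
D(x,y)\ge a\rho^2,\qquad D(y,x)\ge a\rho|y-x|,\qquad|\nabla\kappa(y)-\nabla\kappa(x)|\ge2a\rho .
$$

*Proof.* Write $y=x+ru$ with $|u|=1$ and $r\ge0$, and let $q(t)=\langle\nabla^2\kappa(x+tu)u,u\rangle>0$. Then

$$
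D(x,y)=\int_0^rtq(t)\,dt,\qquad\langle\nabla\kappa(y)-\nabla\kappa(x),u\rangle=\int_0^rq(t)\,dt .
$$

This gives everything except the bound on $D(y,x)$. For that bound, $D(\cdot,x)$ is convex and vanishes at $x$, so $D(y,x)\ge(r/\rho)D(x+\rho u,x)\ge a\rho r$. ∎

### 2.3 Dictionaries and weightings

A dictionary is an arbitrary set $E\subset(0,\infty)\times\Theta$. For $U\subset\Theta$ let

$$
E[U]=\{\eta\in E:\ n_\eta\ge1,\ \tau_\eta\in U\}.
$$

The *level* of $\eta$ is the integer $j$ with $4^j\le n_\eta<4^{j+1}$. A *cell* of level $j$ is the product of $[4^j,4^{j+1})$ with a half-open dyadic cube of side $2^{-j}$. Thus kernels in one cell have comparable widths, and their modes differ by at most a constant times that width. Comparison with a sum over $\mathbb Z^d$ gives, for each $\gamma>0$,

$$
\sum_{\text{cells }Q\text{ of level }j}\ \sup_{\eta\in Q}\ \exp\big(-\gamma4^j|x-\tau_\eta|^2\big)\le C(\gamma,d)\qquad\text{for all }x\text{ and }j. \tag{1}
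$$

**Definition 1.** A *weighting* of $E$ is a function $w:E\to[0,1]$ such that, for every compact $K\subset\Theta$,

$$
\sup_{\text{cells }Q}\ \sum_{\eta\in E[K]\cap Q}w_\eta<\infty .
$$

The dictionary is *sparse* if $w\equiv1$ is a weighting. The *divergence set* of $w$ is

$$
\Delta(w)=\Big\{\theta\in\Theta:\ \sum_{\eta\in E[U]}w_\eta k_\eta(\theta)=\infty\ \text{ for every neighborhood }U\text{ of }\theta\Big\}.
$$

In the proofs, $c$ and $C$ denote positive finite constants that may change from line to line.

## 3 Greedy construction of a Lévy density

In this section we identify the densities that could possibly be superpositions, and explain why two notions of equality are of interest. We then state the construction theorem, prove it, and comment on its hypotheses.

### 3.1 Superpositions and densities

An *$E$-series* is a function $\sum_{\eta\in E}\lambda_\eta k_\eta$ with nonnegative coefficients, at most countably many of them nonzero. If $f$ is such a function, then $fh=\sum\lambda_\eta Z_\eta\,p(\cdot|\eta)$ is a superposition of proper densities. A nonzero $E$-series is lower semicontinuous and dominates each of its terms, so it is admissible in the following sense.

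**Definition 2.** A function $f:\Theta\to(0,\infty]$ is *admissible* if it is lower semicontinuous and $f\ge a_0k_{\eta_0}$ for some $a_0>0$ and some $\eta_0\in(0,\infty)\times\Theta$. A dictionary $E$ is *complete* if every admissible function is an $E$-series. It is *almost complete* if every admissible function equals an $E$-series Lebesgue almost everywhere.

Almost completeness is what is needed to reproduce the law of a CRM. Completeness gives more: by Dini's theorem, the series for a finite continuous $f$ converges locally uniformly.

The difference matters when a series is truncated. Suppose that $\kappa$ is the cumulant function of the likelihood, as for the beta-Bernoulli and gamma-Poisson pairs. If $N$ observations at an atom have maximum likelihood estimate $\hat\theta\in\Theta$, the posterior density of its weight is proportional to $f\,k_{(N,\hat\theta)}h$ [10, Corollary 3.2]. When $f$ is an $E$-series almost everywhere, this is an exact mixture of parametric posteriors. If only a finite partial sum $f_M$ is retained, the posterior probability that the atom came from a discarded component is

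$$
\frac{\int(f-f_M)\,k_{(N,\hat\theta)}h\,dx}{\int f\,k_{(N,\hat\theta)}h\,dx}.
$$

Let $f$ be finite and continuous, with $fk_\eta h$ integrable for some $\eta$. By Laplace's method, this probability tends to $1-f_M(\theta)/f(\theta)$ as $N\to\infty$ and $\hat\theta\to\theta$. A longer truncation makes the limit arbitrarily small precisely when the series converges to $f$ at the point $\theta$ itself.

### 3.2 Construction from a weighted dictionary

A divergent series of nonnegative numbers can be shrunk term by term so as to have any prescribed positive sum. Our first theorem says that a series of kernels can be shrunk in this way at all of its points of divergence simultaneously. Repeated subtraction from a positive remainder is a familiar device [7, 11]. The main work is to show that it succeeds at points which lie far out in the tails of all the narrow kernels.

**Theorem 1.** *Let $w$ be a weighting of a dictionary $E$, and let $f$ be admissible. There are coefficients $0\le\lambda_\eta\le w_\eta$, given by (2) below, such that $g=\sum_\eta\lambda_\eta k_\eta$ satisfies*

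$$
g\le f\ \text{ on }\Theta,\qquad g=f\ \text{ on }\Delta(w).
$$

*Proof and Construction.* Choose compact sets $\emptyset=K_0\subset K_1\subset\cdots\subset\Theta$ such that every compact subset of $\Theta$ lies in one of them. For $j\ge1$, let $E_j$ consist of the elements of $E[K_q]$ of level $j$ and positive weight, where $q\le j$ is the largest index for which their total weight is at most $2^{(d+1)j}$. For a fixed compact $K$, the elements of $E[K]$ of level $j$ have total weight $O(2^{dj})$. Hence, for all large $j$, those of positive weight belong to $E_j$.

Put $H_j=1+\sum_{\eta\in E_j}w_\eta k_\eta^{1/2}$ and $r_0=f$. For $j=1,2,\dots$ define

$$
\lambda_\eta=\frac{w_\eta}{2}\min\Big\{1,\ \inf_{x\in\Theta}\frac{r_{j-1}(x)}{H_j(x)\,k_\eta(x)^{1/2}}\Big\}\quad(\eta\in E_j),\qquad
\phi_j=\sum_{\eta\in E_j}\lambda_\eta k_\eta,\qquad r_j=r_{j-1}-\phi_j . \tag{2}
$$

All other coefficients are zero. Each $\phi_j$ is $C^2$, because its coefficients are summable and its parameters lie in a compact set. Write $g_j=\phi_1+\dots+\phi_j$. For $j\le0$ set $\phi_j=g_j=0$ and $r_j=f$.

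Summing the inequality $\lambda_\eta k_\eta\le w_\eta k_\eta^{1/2}\,r_{j-1}/(2H_j)$ over $E_j$ gives $\phi_j\le r_{j-1}/2$. Therefore

$$
r_j\ge\tfrac12r_{j-1}>0\quad\text{on }\Theta, \tag{3}
$$

and in particular $g\le f$.

Now fix $\theta$ with $g(\theta)<f(\theta)$, so that $g(\theta)$ is finite. We must show that $\theta\notin\Delta(w)$. Let $B_t$ be the closed ball of radius $t\rho$ about $\theta$. By lower semicontinuity we may choose $\rho,\delta>0$ so that $B_4\subset\Theta$ and

$$
f\ge g(\theta)+4\delta\quad\text{on }B_2 .
$$

Take $a,b$ from Lemma 1 for $K=B_4$. The constants below do not depend on the level or on $\eta$.

*Step 1: regularity of each level.* Let $x\in B_3$. By Lemma 1(1) and the estimate (1), the modes in $B_4$ contribute at most $C$ to $H_j(x)$. By Lemma 1(2), the other modes contribute at most $2^{(d+1)j}\exp(-4^ja\rho^2/2)$. Hence

$$
\phi_j\le H_j\le C\quad\text{on }B_3 . \tag{4}
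$$

Differentiating twice gives $\nabla^2k_\eta\succeq-n_\eta k_\eta\nabla^2\kappa$. So the eigenvalues of $\nabla^2\phi_j$ are at least $-C4^j$ on $B_3$. For $x\in B_2$, take a vector $y$ of length $\rho2^{-j}$ in the direction of $\nabla\phi_j(x)$. Taylor's formula and (4) give

$$
C\ge\phi_j(x+y)\ge\rho2^{-j}|\nabla\phi_j(x)|-C .
$$

Thus $|\nabla\phi_j|\le C2^j$ on $B_2$. Summing over levels, we find a constant $L$ such that

$$
|g_j(x)-g_j(y)|\le L2^j|x-y|\qquad(x,y\in B_2,\ j\in\mathbb Z). \tag{5}
$$

Next let $x\in B_1$, so that $2x-\theta\in B_2$. Every kernel satisfies

$$
k_\eta(x)^2=k_\eta(\theta)\,k_\eta(2x-\theta)\exp\big(n_\eta[\kappa(\theta)+\kappa(2x-\theta)-2\kappa(x)]\big),
$$

and the bracket is at most $2b|x-\theta|^2$. Take square roots, multiply by $\lambda_\eta$, and sum over $E_j$. The Cauchy–Schwarz inequality and (4) give

$$
\phi_j(x)^2\le C\,\phi_j(\theta)\exp\big(8b\,4^j|x-\theta|^2\big)\qquad(x\in B_1). \tag{6}
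$$

Fix an integer $I\ge1$ with $8b\,4^{-I}\le a/4$. Call $\eta=(n,\tau)\in E_j$ with $\tau\in B_1$ *good* if

$$
g_{j-I}(\tau)\le g_{j-I}(\theta)+2\delta,
$$

and *bad* otherwise.

*Step 2: good kernels receive a fixed fraction of their weight.* Let $\eta=(n,\tau)\in E_j$ be good. We bound the quotient in (2) from below.

Suppose first that $x\in B_2$, and put $u=2^j|x-\tau|$. Let $i\ge I$ be the least integer with $L2^{-i}u\le\delta$, so that $2^i\le C(1+u)$. By (5), and since $g_j$ increases with $j$,

$$
g_{j-i}(x)\le g_{j-i}(\tau)+\delta\le g_{j-I}(\tau)+\delta\le g(\theta)+3\delta .
$$

Hence $r_{j-i}(x)\ge\delta$, and (3) gives $r_{j-1}(x)\ge2^{-i}\delta$. By (4) and Lemma 1(1), the quotient is at least $c\,e^{au^2/2}/(1+u)\ge c$.

Suppose next that $x\notin B_2$. Lemma 1(2) gives $D(x,\tau)\ge a\rho|x-\tau|\ge a\rho^2$. Let $\eta_0=(n_0,\tau_0)$ be as in Definition 2. The difference $D(x,\tau_0)-D(x,\tau)$ is affine in $x$, with coefficients bounded uniformly for $\tau\in B_1$. It follows that $n_0D(x,\tau_0)\le CD(x,\tau)$. We also have $r_{j-1}\ge2^{-j}a_0k_{\eta_0}$ by (3), and $H_j\le2^{(d+1)j+1}$ everywhere. For large $j$ the quotient is therefore at least

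$$
a_0\,2^{-(d+2)j-1}\exp\big((4^j/2-C)a\rho^2\big)\ge1 .
$$

Thus $\lambda_\eta\ge cw_\eta$ for all good $\eta$ of sufficiently high level. Since $g(\theta)<\infty$ and each $E_j$ has finite total weight,

$$
\sum_{\eta\text{ good}}w_\eta k_\eta(\theta)<\infty . \tag{7}
$$

*Step 3: bad kernels are charged to earlier levels.* Let $\eta=(n,\tau)\in E_j$ be bad, and put $R=2^j|\tau-\theta|$. By (5) we have $L2^{-I}R>2\delta$. Let $i_1>I$ be the least integer with $L2^{-i_1}R\le\delta$. Then (5) gives $g_{j-i_1}(\tau)-g_{j-i_1}(\theta)\le\delta$. Subtracting this from the inequality that defines badness yields

$$
\sum_{i=I}^{i_1-1}\phi_{j-i}(\tau)>\delta .
$$

So there is an index $i=i(\eta)$ with $I\le i<i_1$ and $\phi_{j-i}(\tau)>\delta2^{-i}$. Put $m=j-i$, which is at least $1$. Since $i<i_1$, we have

$$
R>\delta2^i/L,\qquad\phi_m(\tau)>\delta^2/(LR).
$$

Apply (6) at level $m$, noting that $4^m|\tau-\theta|^2=4^{-i}R^2$. By the choice of $I$,

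$$
\phi_m(\theta)\ge cR^{-2}e^{-aR^2/4}\ge c\,e^{-aR^2/2}.
$$

Consequently

$$
k_\eta(\theta)\le e^{-aR^2}\le C\phi_m(\theta)\,e^{-aR^2/2}\le C\phi_m(\theta)\,e^{-c4^i}e^{-aR^2/4}.
$$

The bad kernels assigned to a given pair $(m,i)$ all have level $m+i$. By (1), the sum of $w_\eta e^{-aR^2/4}$ over them is at most $C$. Hence

$$
\sum_{\eta\text{ bad}}w_\eta k_\eta(\theta)\le C\sum_{m\ge1}\phi_m(\theta)\sum_{i\ge1}e^{-c4^i}\le Cg(\theta)<\infty . \tag{8}
$$

Apart from finitely many levels, each of finite total weight, every element of $E[B_1]$ of positive weight is good or bad. So (7) and (8) show that $\theta\notin\Delta(w)$. ∎

Admissibility is necessary for an exact representation, as noted in Section 3.1. The bound on the weight of each cell is also essential, since infinitely many small perturbations of one kernel can make a sum diverge without adding any finer scale. Finally, the rule (2) does not require $f$ to be integrable, so it treats proper and improper Lévy densities alike.

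## 4 Explicit criteria for completeness

We begin with what is known for other kernels. We then prove a lemma that supplies the obstruction to completeness, and combine it with Theorem 1 to obtain both criteria.

### 4.1 Known results and proof techniques

Hayman and Lyons [8], following Bonsall and Walsh [12], characterized the subsets of the unit disk whose Poisson kernels generate every positive continuous function on the circle with nonnegative coefficients. One form of their condition is that, for each boundary point $\zeta$, the set contains a hyperbolically separated sequence with

$$
\sum_i\frac{(1-|z_i|)^2}{|\zeta-z_i|^2}=\infty .
$$

Each summand is comparable to a Poisson kernel scaled to have maximum one. Gardiner [13] and Aikawa [14] extended the theory to higher dimensions and to more general domains. The duality between series and comparison of measures, used in Theorem 2 below, is taken from this literature.

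These arguments rely on Harnack's inequality, by which two Poisson kernels with hyperbolically close poles are comparable on the entire boundary. Our kernels lack this property. Two Gaussians in the same cell can have an unbounded ratio, and Section 5.4 shows that this changes the answer.

For representation in $L^1$, the relevant condition is that almost every point be covered at arbitrarily small scales. This goes back to Bonsall [15] for the Poisson kernel and to Ranošová [16] for the heat kernel. Connell and Muchnik [11] give sufficient conditions of covering type for positive series on metric measure spaces, in both the $L^1$ and the uniform norm. Theorem 3 extends this line of work to our setting. Covering is not necessary for representation at every point, as Section 5.2 shows. We know of no earlier necessary and sufficient condition for that problem, even for Gaussian kernels.

### 4.2 An obstruction

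Let $\sigma$ be a finite measure with compact support in $\Theta$, and let $K\subset\Theta$ be a compact neighborhood of that support. Define

$$
W(\sigma,K)=\sum_{Q}\ \sup_{\eta\in E[K]\cap Q}\int k_\eta\,d\sigma ,
$$

where the sum runs over the cells that meet $E[K]$.

**Lemma 2.** *Suppose that $\sigma\ne0$ and $W(\sigma,K)<\infty$.*

1. *There is a finite measure $\mu$, singular with respect to $\sigma$, such that $\int k_\eta\,d\sigma\le\int k_\eta\,d\mu$ for all $\eta\in E$.*
2. *There is a bounded continuous admissible $f$ with $\int fh\,dx<\infty$ such that every $E$-series $g\le f$ satisfies $\int g\,d\sigma<\int f\,d\sigma$.*

*Proof.* Let $F$ be the support of $\sigma$. Take a compact convex $K'\subset\Theta$ containing $K$ in its interior, with constants $a,b$ as in Lemma 1. We build $\mu$ from countably many point masses, none placed at an atom of $\sigma$. This ensures singularity. There are three kinds of $\eta\in E$ to consider.

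First consider $E[K]$. For each cell $Q$ of level $j$ that meets $E[K]$, choose $x_Q\in K'$ within $2^{-j}$ of the mode of some element of $E[K]\cap Q$. Then

$$
k_\eta(x_Q)\ge c_1:=\exp\big(-4b(1+\sqrt d)^2\big)\qquad\text{for all }\eta\in E[K]\cap Q .
$$

Place at $x_Q$ the corresponding term of $W(\sigma,K)$, divided by $c_1$. The total mass is finite, and the required inequality holds on $E[K]$.

Second, if $\tau_\eta\in K$ and $n_\eta<1$, then $c\le k_\eta\le1$ on $K'$. One further point mass handles all such $\eta$.

Third, suppose that $\tau=\tau_\eta\notin K$. Choose $\rho>0$ so that $K$ contains the closed $\rho$-neighborhood of $F$, and put $\varepsilon=a\rho/(3b)$. Let $Y\subset K$ be a finite set that comes within $\varepsilon/2$ of every point of the closed $\varepsilon$-neighborhood of $F$. For $x\in F$, the vector $v=\nabla\kappa(\tau)-\nabla\kappa(x)$ has length at least $2a\rho$ by Lemma 1. Pick $y\in Y$ within $\varepsilon/2$ of $x+\varepsilon v/|v|$. Then

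$$
D(y,\tau)-D(x,\tau)=D(y,x)-\langle v,y-x\rangle\le\tfrac94b\varepsilon^2-a\rho\varepsilon\le0 .
$$

Hence $k_\eta\le\sum_{y\in Y}k_\eta(y)$ on $F$. Placing mass $\sigma(F)$ at each point of $Y$ completes the proof of the first assertion.

For the second, fix any $\eta_0$. By singularity and Urysohn's lemma, there is a continuous $\psi:\Theta\to[0,1]$ with $\int\psi k_{\eta_0}\,d\mu<\int\psi k_{\eta_0}\,d\sigma$. The same strict inequality holds for $f=(\psi+\varepsilon')k_{\eta_0}$ when $\varepsilon'>0$ is small. Every $E$-series $g\le f$ then satisfies

$$
\int g\,d\sigma\le\int g\,d\mu\le\int f\,d\mu<\int f\,d\sigma .\qquad∎
$$

Taking $\sigma=\delta_\theta$ shows that Theorem 1 is optimal at each individual point when $E$ is sparse and $w\equiv1$. If $\theta\notin\Delta(w)$, there is a continuous target that no $E$-series lying below it can touch at $\theta$.

### 4.3 Statement and analysis of the main theorems

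**Theorem 2.** *For any dictionary $E$ the following are equivalent.*

1. *$E$ is complete.*
2. *$E$ has a weighting $w$ with $\Delta(w)=\Theta$.*
3. *$W(\sigma,K)=\infty$ for every compactly supported probability measure $\sigma$ on $\Theta$ and every compact neighborhood $K\subset\Theta$ of its support.*
4. *Whenever finite measures $\sigma,\mu$ on $\Theta$ satisfy $\int k_\eta\,d\sigma\le\int k_\eta\,d\mu$ for all $\eta\in E$, they satisfy $\sigma\le\mu$.*

*In particular, a sparse dictionary is complete if and only if*

$$
\sum_{(n,\tau)\in E[U]}e^{-nD(\theta,\tau)}=\infty\quad\text{for every }\theta\in\Theta\text{ and every neighborhood }U\text{ of }\theta. \tag{9}
$$

*Proof.* Theorem 1 gives $2\Rightarrow1$, and Lemma 2(1) gives $4\Rightarrow3$.

For $1\Rightarrow4$, let $\psi\ge0$ be bounded and continuous, and let $\varepsilon>0$. Then $\psi+\varepsilon$ is admissible, hence an $E$-series. Integrating term by term and letting $\varepsilon\to0$ gives $\int\psi\,d\sigma\le\int\psi\,d\mu$. Thus $\sigma\le\mu$.

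For $3\Rightarrow2$, fix an integer $J\ge0$ and closed balls $F,K\subset\Theta$ with $F$ in the interior of $K$. Consider the finitely supported functions $v\ge0$ on the elements of $E[K]$ of level greater than $J$ that give each cell total weight at most $1$. Let $\mathcal C\subset C(F)$ be the convex set of the corresponding sums $\sum v_\eta k_\eta$.

The levels up to $J$ contribute a finite amount to $W(\sigma,K)$. So condition 3 implies that, for every probability measure $\sigma$ on $F$, some $\phi\in\mathcal C$ has $\int\phi\,d\sigma>1$.

Suppose that $\mathcal C$ missed the open convex set $\mathcal O=\{\psi\in C(F):\min\psi>1\}$. The Hahn–Banach and Riesz theorems would give a nonzero signed measure $\sigma$ on $F$ with $\int\phi\,d\sigma\le\int\psi\,d\sigma$ for all $\phi\in\mathcal C$ and $\psi\in\mathcal O$. This measure is positive, because $\mathcal O$ is stable under adding nonnegative functions. After normalizing $\sigma$ we would have $\int\phi\,d\sigma\le1$ on $\mathcal C$, a contradiction. Hence some $v$ satisfies $\sum v_\eta k_\eta>1$ throughout $F$.

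Now list all such pairs $(F,K)$ with rational centers and radii, each infinitely often. Choose a function $v$ for each entry in turn, taking $J$ above all levels used so far. The sum $w$ of these functions gives each cell weight at most $1$, and $\Delta(w)=\Theta$.

Finally, if $E$ is sparse then $w\equiv1$ is its largest weighting, so condition 2 reduces to (9). ∎

Condition 4 has two readings. When $\kappa$ is a cumulant function, it says that domination of one prior by another can be detected from marginal likelihoods at the sample sizes and estimates listed in $E$. When $\Theta=\mathbb R^d$ and $\kappa(x)=|x|^2/2$, it concerns solutions of the heat equation with a finite signed measure as initial data. It says that such a solution is nonnegative everywhere once it is nonnegative at the space-time points $(\tau,1/(2n))$ with $(n,\tau)\in E$.

**Theorem 3.** *A dictionary $E$ is almost complete if and only if Lebesgue almost every $\theta\in\Theta$ satisfies*

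$$
n|\theta-\tau|^2<1\quad\text{for elements }(n,\tau)\in E\text{ with arbitrarily large }n. \tag{10}
$$

*If (10) holds at every $\theta$, then $E$ is complete.*

*Proof.* Choose one element of $E$ from each cell that meets $E$, and let $w$ be the indicator of the chosen set. Suppose that an element of level $j$ satisfies $n|\theta-\tau|^2<1$. The representative $\eta'$ of its cell has mode within $(1+\sqrt d)2^{-j}$ of $\theta$, so $k_{\eta'}(\theta)\ge c(\theta)>0$ for large $j$. Hence every $\theta$ satisfying (10) lies in $\Delta(w)$. Theorem 1 now gives both sufficiency statements.

Conversely, suppose that (10) fails on a set of positive measure. Then there are an integer $J\ge0$ and a compact set $F$ of positive measure such that $\varrho(y)=\operatorname{dist}(y,F)$ satisfies $\varrho(\tau_\eta)\ge2^{-j-1}$ for every $\eta\in E$ of level $j\ge J$. Let $\sigma$ be Lebesgue measure on $F$, and let $K\subset\Theta$ be a compact convex neighborhood of $F$. We bound $W(\sigma,K)$ by the classical method of the Marcinkiewicz integral [17, Chapter I].

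For $\eta\in E[K]$ of level $j\ge J$, Lemma 1 gives

$$
\int_Fk_\eta\,dx\le C2^{-dj}\exp\big(-a4^j\varrho(\tau_\eta)^2/2\big).
$$

On the ball $V_\eta$ of radius $2^{-j-2}$ about $\tau_\eta$ we have $2^{-j-2}\le\varrho\le2\varrho(\tau_\eta)$. With $G(t)=\mathbf 1\{t\ge1/4\}\,e^{-at^2/8}$, it follows that

$$
\int_Fk_\eta\,dx\le C\int_{V_\eta}G(2^j\varrho(y))\,dy .
$$

Each $V_\eta$ lies in the threefold enlargement of the cube of its cell, and at a given level these enlargements have bounded overlap. All the balls lie in one bounded set $V$. Thus the levels $j\ge J$ contribute at most $C\int_V\sum_jG(2^j\varrho(y))\,dy$ to $W(\sigma,K)$. This is finite, since $\sum_jG(2^jt)$ is bounded in $t$. The remaining levels involve finitely many cells, so $W(\sigma,K)<\infty$.

Take $f$ from Lemma 2(2), and suppose that an $E$-series $g$ equals $f$ almost everywhere. By continuity, its finite partial sums lie below $f$ everywhere, so $g\le f$. Lemma 2 then gives $\int_Fg\,dx<\int_Ff\,dx$, a contradiction. ∎

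In both theorems, failure is already witnessed by a continuous target of finite mass, which is in particular a Lévy density. We can now return to CRMs. Take $d=1$, and write Lévy measures in the coordinate $x$.

**Corollary 1.** *Let $E$ be almost complete, and let $A_0$ be a diffuse, locally finite measure on $[0,\infty)$.*

1. *A nonzero measure on $\Theta$ is a countable superposition of the densities $p(\cdot|\eta)$, $\eta\in E$, if and only if it equals $fh\,dx$ for an admissible $f$.*
2. *Let a CRM have Lévy measure $f(x,z)h(x)\,dx\,A_0(dz)$, where $f$ is measurable and each $f(\cdot,z)$ is finite, continuous and admissible. Then it has the law of a countable sum of independent CRMs with Lévy measures*
$$
p(x|\eta)\,dx\,A_{0,\eta}(dz),\qquad A_{0,\eta}(dz)=Z_\eta\lambda_\eta(z)A_0(dz),\qquad\eta\in E .
$$
*Each summand has finitely many atoms in every bounded interval.*

*Proof.* The first assertion follows from the definitions and the opening remarks of Section 3.1.

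For the second, take the weighting $w$ from the proof of Theorem 3. It has countable support, and the complement of $\Delta(w)$ is null. Apply (2) to each $f(\cdot,z)$. By continuity, the infimum may be taken over a countable dense set, so the coefficients $\lambda_\eta(z)$ are measurable by induction on the level. By Theorem 1 the Lévy measures add up correctly. Finally, $A_{0,\eta}([0,t])\int\min(1,s)\,p(x|\eta)\,dx$ is bounded by the corresponding finite integral for the whole CRM. Hence $A_{0,\eta}([0,t])<\infty$. ∎

The first assertion also describes the superpositions from any larger exponential family with positive continuous densities, when all its parameters are allowed and its sufficient statistics include $x$ and $\kappa(x)$. They are exactly the lower semicontinuous densities that dominate a multiple of some member. To see this, take that member as the carrier $h$, and use the full dictionary $(0,\infty)\times\Theta$.

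A single sufficient statistic $T$ is not enough. Any sum $\sum\lambda_ie^{\eta_iT}$ is log-convex in $T$, so the exponential family and the Pareto family with fixed scale produce much smaller classes.

## 5 Examples

We first apply Corollary 1 to familiar processes. We then compute the exact threshold for a lattice dictionary and for a random one. The last example shows that general measures are needed in condition 3 of Theorem 2.

### 5.1 The beta, gamma and stable processes

Let $\mathcal N$ be any infinite set of positive integers. The laws $\mathrm{Beta}(\alpha,N-\alpha)$, with $N\in\mathcal N$ and $\alpha=1,\dots,N-1$, have a mode within $O(1/N)$ of any given $\theta$. So (10) holds everywhere and the dictionary is complete. Every lower semicontinuous Lévy density on $(0,1)$ that dominates some $cs^\alpha(1-s)^\beta$ is an exact superposition of these laws. This includes the beta process with an arbitrary concentration function, and the stable-beta process.

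In the same way, the gamma laws with integer shape and rate in $\mathcal N$ generate every lower semicontinuous Lévy density that dominates some $cs^\alpha e^{-\beta s}$. The gamma, generalized gamma and stable processes are included.

The stable process is also an exact superposition of log-normal components. The gamma process is not, because its Lévy density dominates no multiple of a log-normal density at infinity.

### 5.2 A lattice of log-normal densities

Let $\kappa(x)=x^2/2$, fix numbers $\beta_j\ge1$, and take

$$
E=\big\{\big(4^j,\ 2^{-j}\beta_j(m+\tfrac12)\big):\ j\ge2,\ m\in\mathbb Z\big\}.
$$

At level $j$ the modes are $\beta_j$ standard deviations apart, so $E$ is sparse. This level contributes at least $e^{-\beta_j^2/8}$ to $\sum_\eta k_\eta(\theta)$ at every $\theta$, and at most $Ce^{-\beta_j^2/8}$ at $\theta=0$. The modes outside a fixed neighborhood of $\theta$ contribute a finite total. By (9),

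$$
E\text{ is complete}\iff\sum_je^{-\beta_j^2/8}=\infty .
$$

Thus the spacing $\beta_j=\sqrt{8\log j}$ gives a complete dictionary, and the constant $8$ cannot be increased. For this dictionary, the largest value at $0$ of a kernel of level $j$ tends to zero.

### 5.3 A random dictionary of beta densities

**Theorem 4.** *Let $s_3,s_4,\dots$ be independent $\mathrm{Beta}(\frac12,\frac12)$ variables, and let $n_i=\Lambda i^2\log\log i$ with $\Lambda>0$. Let $E$ consist of the laws $\mathrm{Beta}(n_is_i,\,n_i(1-s_i))$. With probability one, $E$ is almost complete. It is complete with probability one if $\Lambda\le8/\pi^2$, and with probability zero if $\Lambda>8/\pi^2$.*

*Proof.* Write $\eta_i=(n_i,\tau_i)$. For fixed $\theta$, the events $n_i|\theta-\tau_i|^2<1$ are independent, and their probabilities are at least $cn_i^{-1/2}$ for large $i$. These have an infinite sum. The Borel–Cantelli lemma, Fubini's theorem and Theorem 3 give almost completeness.

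For the other assertions, use the coordinate $t=\frac2\pi\arcsin\sqrt s$. The points $t_i$ are independent and uniform on $(0,1)$, and $\kappa''(x)\,dx^2=\pi^2dt^2$. Put $\gamma=\pi^2\Lambda/8$. If $\theta$ has coordinate $t$, Taylor's formula gives

$$
-\log k_{\eta_i}(\theta)=Y_i(t)\big(1+O(|t-t_i|)\big),\qquad Y_i(t)=\gamma\,(2i|t-t_i|)^2\log\log i, \tag{11}
$$

uniformly for $t,t_i$ in compact subsets of $(0,1)$.

*The case $\gamma>1$.* We use Shepp's theorem [18]. Independent uniformly placed arcs of decreasing lengths $l_i<1$, on a circle of length one, cover every point infinitely often with probability one if $\sum i^{-2}\exp(l_1+\dots+l_i)=\infty$, and with probability zero otherwise.

Choose $\beta\in(0,1)$ and $\varepsilon>0$ with $\gamma\beta^2>1+3\varepsilon$. Take arcs of length $\beta/i$ centered at the $t_i$, for which Shepp's series converges. Almost surely some point $t$ is covered only finitely often. It is not the endpoint $0$, which is almost surely covered infinitely often. Thus $t\in(0,1)$ and $2i|t-t_i|\ge\beta$ for all large $i$.

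Let $K$ be a small compact interval about the corresponding $\theta$. By (11), $k_{\eta_i}(\theta)\le(\log i)^{-1-2\varepsilon}$ for all large $i$ with $\tau_i\in K$. The level $j$ of $\eta_i$ is comparable to $\log i$. Write $k=k^{1-\varepsilon'}k^{\varepsilon'}$, where $(1+2\varepsilon)(1-\varepsilon')=1+\varepsilon$, and apply (1) to the second factor. Level $j$ then contributes at most $Cj^{-1-\varepsilon}$ to $W(\delta_\theta,K)$. So condition 3 of Theorem 2 fails.

*The case $\gamma\le1$.* We first extract a sparse dictionary. Group the indices into blocks $G_m=\{i:e^{m-1}<i\le e^m\}$, $m\ge3$. Delete $i\in G_m$ if at least three other points of its block lie within $e^{-m}/\sqrt{\log m}$ of $t_i$. Conditionally on $t_i$, this has probability $O((\log m)^{-3/2})$.

An interval of length $e^{-m}/\sqrt{\log m}$ contains at most three survivors from $G_m$. This length is comparable to $n_i^{-1/2}$ for $i\in G_m$, and each level meets a bounded number of blocks. So the survivors form a sparse dictionary.

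Let $X_m(t)$ be the maximum of $e^{-Y_i(t)}$ over the survivors in $G_m$, or zero if there are none. It suffices to prove that, for each compact interval $S\subset(0,1)$, almost surely

$$
\sum_mX_m(t)=\infty\qquad\text{for all }t\in S. \tag{12}
$$

Indeed, the terms with $X_m(t)<m^{-2}$ have a finite sum. For the others, the maximizing index has $Y_i(t)\le2\log m$ and $|t-t_i|=O(e^{-m})$. By (11), $k_{\eta_i}(\theta)\ge cX_m(t)$ for large $m$. Thus (12) implies (9) for the survivors.

Let $N$ be large, put $\ell=\log N$, and consider the blocks with $N/\ell<m\le N$. The following estimates are uniform in these $m$ and in $t\in S$. For $i\in G_m$ we have $\ell/2\le\log\log i\le\ell$. Since $\gamma\le1$, it follows that $\mathbb P(Y_i(t)\le v\ell)\ge\sqrt v/i$ for $0\le v\le3$. Also $\sum_{i\in G_m}1/i=1+O(e^{-m})$. Writing $Y=\min_{i\in G_m}Y_i(t)$, we obtain for every real $v$

$$
\mathbb P(Y>v\ell)\le\Psi(v)+O(e^{-m}),\qquad\Psi(v)=\exp\big(-\sqrt{\min(v_+,3)}\big).
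$$

Let $M=e^8N$, and let $\xi$ be an independent standard exponential variable. The function $\Psi$ is bounded, with $\Psi(1)=e^{-1}$ and $\Psi'(1)=-e^{-1}/2$, so its difference quotients at $1$ are bounded. Dominated convergence gives

$$
\mathbb E\exp(-Me^{-Y})=\mathbb P(Y>\ell+8-\log\xi)\le e^{-1}\Big(1-\frac{8-\mathbb E\log\xi+o(1)}{2\ell}\Big).
$$

We next account for deletion. When $Y>3\ell$, replacing $e^{-Y}$ by $X_m(t)$ changes the integrand by at most $MN^{-3}$. The condition $Y_i(t)\le3\ell$ forces $|t-t_i|\le C/i$, so the probability that some such $i\in G_m$ is deleted is $O(\ell^{-3/2})$. Both errors are $o(1/\ell)$. Since $\mathbb E\log\xi<0$, for large $N$ we have

$$
\mathbb E\,e^{-MX_m(t)}\le e^{-1-4/\ell}.
$$

Put $\Sigma_N(t)=\sum_{N/\ell<m\le N}X_m(t)$. The blocks are independent, so Markov's inequality gives

$$
\mathbb P\big(\Sigma_N(t)\le e^{-8}/\ell\big)\le\exp\Big(\frac N\ell-\Big(N-\frac N\ell\Big)\Big(1+\frac4\ell\Big)\Big)\le e^{-N-N/\ell}.
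$$

The function $\Sigma_N$ has Lipschitz constant at most $CNe^N\sqrt\ell$. Apply the last bound on a grid in $S$ of mesh $e^{-N}N^{-2}$. The total failure probability is at most $CN^2e^{-N/\ell}$, which is summable, and the error between grid points is $o(1/\ell)$. Hence, almost surely, $\inf_S\Sigma_N\ge c/\log N$ for all large $N$. It follows that

$$
\sum_{N\text{ large}}\frac{\Sigma_N(t)}{N\log\log N}=\infty\qquad\text{for all }t\in S .
$$

For large $m$, the term $X_m(t)$ occurs here only when $m\le N\le2m\log m$. Its total coefficient is therefore at most $(1+\log(2\log m))/\log\log m$, which is bounded. This proves (12). ∎

### 5.4 A dictionary that passes the test at each point

For the Poisson kernel, it suffices that each boundary point have its own separated sequence with a divergent series. The corresponding statement for Gaussian kernels is false.

**Proposition 1.** *Let $\Theta=\mathbb R^2$ and $\kappa(x)=|x|^2/2$. There is a dictionary $E$ that is not complete, although every $\theta$ lies in the divergence set of some sparse subset of $E$.*

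*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $m$ range over the integers from a sufficiently large $m_0$ onward. Put $\varepsilon_m=2^{-m^2}$, and define $R_m>1$ by

$$
e^{-(R_m-1)^2/2}=\frac1{m\log m}.
$$

Let $\omega_m$ be independent and uniform on the $\lceil R_m\rceil$-th roots of unity. Let $\sigma$ be the law of $\sum_m\varepsilon_mR_m\omega_m$, and let $F$ be the compact set of all such sums. Let $P_m$ be the set of partial sums over indices less than $m$.

For $m_0$ large, $\sum_{i>m}\varepsilon_iR_i\le\varepsilon_m/R_m$, and distinct values of $R_m\omega_m$ are at least $2$ apart. So distinct choices of digits give points of $P_m$ at least $\varepsilon_{m-1}$ apart. Also $|P_m|\le m^m$. Take $E=E'\cup E''$, where

$$
E'=\{(\varepsilon_m^{-2},\,y+\varepsilon_mu):\ m\ge m_0,\ y\in P_m,\ |u|=1\},\qquad
E''=\{(n,\tau):\ \operatorname{dist}(\tau,F)\ge n^{-1/4}\}.
$$

Let $\eta\in E'$ correspond to $(m,y,u)$. Suppose that $\theta\in F$ has partial sum $y$ and next digit $\omega$. Then $\theta=y+\varepsilon_m(R_m\omega+\zeta)$ with $|\zeta|\le1/R_m$. Up to constant factors, therefore,

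$$
k_\eta(\theta)\asymp e^{-|R_m\omega-u|^2/2}=\frac{e^{-R_m|\omega-u|^2/2}}{m\log m}. \tag{13}
$$

Choosing $u=\omega$ for each $m$ gives a sparse subset whose modes tend to $\theta$ and whose series diverges at $\theta$. For $\theta\notin F$, the elements $(4^j,\theta)$ lie in $E''$ for all large $j$ and serve the same purpose.

It remains to show that $W(\sigma,K)<\infty$ for a compact neighborhood $K$ of $F$. For fixed $u$, the average of $e^{-R_m|\omega-u|^2/2}$ over $\omega$ is at most $CR_m^{-1/2}$. If the partial sum of $\theta$ differs from $y$, then $|\theta-\tau_\eta|\ge\varepsilon_{m-1}/2$, so $k_\eta(\theta)\le e^{-2^m}$. Hence

$$
\int k_\eta\,d\sigma\le\frac{C}{|P_m|\,R_m^{1/2}\,m\log m}+e^{-2^m}.
$$

For each $(m,y)$, the circle of parameters meets a bounded number of cells. On $F$, a kernel from $E''$ of level $j$ is at most $e^{-2^{j-1}}$. Since $R_m\asymp\sqrt{\log m}$,

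$$
W(\sigma,K)\le C\sum_m\Big(\frac1{m(\log m)^{5/4}}+m^me^{-2^m}\Big)+C\sum_{j\ge0}4^je^{-2^{j-1}}<\infty .
$$

By Theorem 2, $E$ is not complete. ∎

## 6 Conclusion and future work

Choosing exponential family components in advance costs nothing precisely when the dictionary meets the criteria of Section 4. A covering condition at almost every point governs equality of Lévy measures, and a divergence condition governs equality at every point. In both cases the same greedy rule computes the decomposition, and it reaches every density that any superposition from the family could reach.

Two questions remain open. The rule (2) is not designed for speed, and we do not know the best truncation error attainable by an exact superposition for the beta or gamma process. Our criteria for prescribed dictionaries also use the sufficient statistic $(x,-\kappa(x))$. Larger exponential families can contain multimodal or highly anisotropic densities, and a criterion for their dictionaries would have to account for these shapes.
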